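# Multilevel Bounds for Quasiconvex Envelopes and G-Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use a multigrid hierarchy to determine how fine a nearly optimal microstructure has to be. For coercive energy densities of quadratic growth satisfying the usual Lipschitz condition, the finite element minimum on a mesh of width $h$ exceeds the quasiconvex envelope by at most $C\log(1/h)^{-1/6}$. This holds in every dimension, with no assumption on the minimising microstructure. An explicit energy has error at least $c\log(1/h)^{-4}$, so a logarithmic rate cannot be avoided.

As a consequence, quasiconvex envelopes can be computed with guaranteed error bounds from both sides. The same holds for the G-closure of any finite set of conducting or elastic phases, that is, the set of effective tensors of all their composites.

## 1 Introduction

Nonconvex energies describe phase transitions in solids and the optimal design of composites. Their minimising sequences develop finer and finer oscillations. For $W:\mathbb R^{m\times d}\to\mathbb R$ and $D=(0,1)^d$, the resulting macroscopic energy is the *quasiconvex envelope*

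$$QW(F)=\inf_{u\in H^1_0(D;\mathbb R^m)}\int_D W(F+\nabla u)\,dx \tag{1}$$

(Morrey, 1952; Dacorogna, 2008). Closed formulas are rare, so it is natural to ask whether $QW$ can at least be computed.

Restricting (1) to a finite element (FE) space gives upper bounds that converge under refinement. Without a rate, however, no computation rules out a much better microstructure on a finer mesh. The usual substitutes do not close this gap, since both the polyconvex and the rank-one convex envelope can differ from $QW$. The G-closure problem has the same difficulty. One can enumerate pixel designs, but one needs to know when to stop.

We obtain a rate by using a multigrid hierarchy. On a similar hierarchy, Heiß, Gühring and Eigel (2023) write a multigrid solver as a convolutional network whose layers act in the same way at every position and on every level, so that its size is governed by the number of levels. We show that a small random part of such a hierarchy can be deleted so that the rest becomes a tree of copies of one finite cell problem. This reduces (1) to that single problem.

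The paper makes two contributions.

- *Error bounds:* We prove a convergence rate for the discretisation of (1) that depends only on the dimensions and the growth constants of $W$ (Theorem 5.2). It is optimal up to the power of the logarithm (Theorem 5.4).
- *Computability:* We give terminating algorithms for $QW$ (Corollary 5.5) and for multiphase G-closures (Corollary 5.6).

### 1.1 Related work

FE rates for nonconvex problems are known in the scalar case (Brighi and Chipot, 1994), and when the relaxation is attained by laminates of known structure (Chipot et al., 1995; Luskin, 1996). For the Tartar square, which needs laminates of infinite order, Chipot (1999) obtained a bound of the form $\exp(-c\sqrt{\log(1/h)})$. Rüland and Tribuzio (2022) proved subalgebraic lower bounds for the corresponding model with surface energy. Error estimates also exist for rank-one convex envelopes (Dolzmann and Walkington, 2000) and polyconvex envelopes (Bartels, 2005).

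Laminates do not suffice in general (Šverák, 1992), and quasiconvexity is not a local condition (Kristensen, 1999). We know of no earlier rate for (1) without a structural assumption, and of no earlier proof that $QW$ is computable.

The G-closure of two isotropic conductors was found by Lurie and Cherkaev (1984) and Tartar (1985). Milton (2002, 2021) surveys the multiphase and elastic cases, where laminates can again fail and no general characterisation is available. Corollary 5.6 gives an algorithmic answer for these cases.

Heiß et al. (2023) treat linear diffusion on similar nested meshes. Several tools come from elsewhere. The multilevel estimates of Section 3 are classical (Xu, 1992). Deleting every $K$-th layer is the shifting technique of Baker (1994), and discarding terms near the boundaries of a random dyadic grid follows Nazarov et al. (2003). Lemma A.3 adapts the mollification argument of Krylov (1999) and Jakobsen et al. (2019) for piecewise constant controls. The lower bound uses the Haar reduction of Müller (1999). Describing effective tensors by sums of energies and complementary energies follows Francfort and Milton (1994).

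### 1.2 Outline

Section 2 states the two problems, and Section 3 recalls multilevel decompositions. Section 4 explains the method, Section 5 contains the results, and Section 6 discusses their limits. The proofs of the results are in Appendix A.

## 2 Problem setting

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2(D)$ norm, and $\langle F\rangle=(1+|F|^2)^{1/2}$. For $M\ge1$, let $\mathcal W(M)$ be the class of $W:\mathbb R^{m\times d}\to\mathbb R$ such that

$$|W(0)|\le M,\qquad |W(A)-W(B)|\le M(1+|A|+|B|)\,|A-B|, \tag{2}$$

$$\int_D W(F+\nabla u)\ge M^{-1}\|\nabla u\|^2-M\langle F\rangle^2 \tag{3}$$

for all matrices $A,B,F$ and all $u\in H_0^1(D;\mathbb R^m)$. Examples are the squared distance to any compact set of wells and, by Korn's inequality, geometrically linear multiwell energies.

For the G-closure problem, fix symmetric positive definite operators $\kappa_1,\dots,\kappa_q$ on $\mathbb R^{k\times d}$. Conductivity is the case $k=1$. A *design* is a measurable map $\chi:D\to\{1,\dots,q\}$. It has volume fractions $\theta(\chi)\in\mathbb R^q$ and an effective tensor $\kappa^*(\chi)$, defined by

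$$\xi\cdot\kappa^*(\chi)\xi=\min_{w\in H^1_{\rm per}}\int_D(\xi+\nabla w)\cdot\kappa_\chi(\xi+\nabla w). \tag{4}$$

The *G-closure* $\mathcal G$ is the closure of the set of all pairs $(\theta(\chi),\kappa^*(\chi))$.

**Remark 2.1.** Linear elasticity is included. Adding a small positive multiple of the null Lagrangian $(\operatorname{tr}\xi)^2-\operatorname{tr}(\xi^2)$ to every phase makes the phases positive definite on all matrices. This adds the same form to every effective tensor.

### 2.1 Discretisation

Let $\Sigma_\ell$ be the union of the hyperplanes $x_a\in2^{-\ell}\mathbb Z$ and $x_a-x_b\in2^{-\ell}\mathbb Z$ for $a\ne b$. It cuts $\mathbb R^d$ into the simplices

$$z+2^{-\ell}\{1\ge x_{\pi(1)}\ge\dots\ge x_{\pi(d)}\ge0\},\qquad z\in2^{-\ell}\mathbb Z^d.$$

We call the permutation $\pi$ the *type* of the simplex. These Kuhn triangulations $\mathcal T_\ell$ are nested.

Let $V_\ell$ be the space of continuous, $\mathbb Z^d$-periodic, $\mathbb R^m$-valued functions that are affine on each simplex of $\mathcal T_\ell$. Its nodes form the group $\mathcal N_\ell=2^{-\ell}\mathbb Z^d/\mathbb Z^d$. Let $V^0_\ell$ be the subspace of functions vanishing on $\partial D$. The discrete envelope is

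$$W_\ell(F)=\min_{u\in V_\ell^0}\int_DW(F+\nabla u).$$

Then $W_0=W$, and $W_\ell\downarrow QW$ pointwise by density. Likewise, $\mathcal G_\ell\subset\mathcal G$ denotes the finite set of pairs generated by designs that are constant on each simplex of $\mathcal T_\ell$.

## 3 A primer on multilevel decompositions

Let $R_\ell u\in V_\ell$ minimise $\|\nabla(u-v)\|$ among all $v\in V_\ell$ with the same mean as $u$. The *level corrections* are $u_\ell=R_\ell u-R_{\ell-1}u$ for $\ell\ge1$.

**Lemma 3.1.** *There is $C=C(d)$ such that, for periodic $u\in H^1$ and finitely many $v_\ell\in V_\ell$,*

$$\sum_{\ell\ge1}4^\ell\|u_\ell\|^2\le C\|\nabla u\|^2,\qquad \Big\|\nabla\sum_\ell v_\ell\Big\|^2\le C\sum_\ell4^\ell\|v_\ell\|^2.$$

*Proof.* The gradients $\nabla u_\ell$ are orthogonal. Since $R_{\ell-1}u_\ell=0$, the Aubin–Nitsche estimate on the torus gives $\|u_\ell\|\le C2^{-\ell}\|\nabla u_\ell\|$. This proves the first bound.

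For $j\le\ell$, write $v_\ell=v'+v''$, where $v'$ carries the nodal values on $\Sigma_j$. Then $v''$ vanishes on $\Sigma_j$, so $\nabla v''$ is orthogonal to $\nabla v_j$. The support of $v'$ covers at most a fraction $C2^{j-\ell}$ of each simplex of $\mathcal T_j$. Inverse estimates give

$$|(\nabla v_j,\nabla v_\ell)|\le C2^{(j-\ell)/2}\,2^j\|v_j\|\,2^\ell\|v_\ell\|.$$

Summation proves the second bound. ∎

The decomposition has the equivariance of a strided convolution:

$$\big(u(\cdot+t)\big)_\ell=u_\ell(\cdot+t)\qquad\text{for }t\in\mathcal N_{\ell-1}. \tag{5}$$

## 4 Methodology of pruned hierarchies

Suppose an energy density $W(x,\cdot)$ is constant in $x$ on each simplex of $\mathcal T_{j+K}$. We coarsen it by assigning to $T\in\mathcal T_j$ the density

$$F\mapsto\inf\Big\{\frac1{|T|}\int_TW(x,F+\nabla b)\,dx\;:\;b\in V_{j+K},\ b=0\text{ on }\partial T\Big\}. \tag{6}$$

This is a local rule of stride $2^K$, identical on all levels.

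For $d=2$ and $K=1$, the triangle $T$ has no interior node. For $W=\kappa(x)|F|^2$, the rule then averages $\kappa$ over four triangles. Up to normalisation, this is the convolution by which Heiß et al. (2023, Appendix C.3) pass the coefficient to coarser grids. Their network recovers the lost information through repeated V-cycles. A nonconvex problem offers no such contraction, so we enlarge the stride instead.

Iterating (6) amounts to minimising over the following functions.

**Definition 4.1.** A function is *$K$-nested* if it has the form $b_0+\dots+b_n$, where $b_i\in V_{j_i}$, $1\le j_0\le K$, $j_i=j_0+iK$, and $b_i$ vanishes on $\Sigma_{j_{i-1}}$ for $i\ge1$.

Because all levels share one rule, a condition on a single mesh controls nested functions of any depth.

**Definition 4.2.** A function $G:\mathbb R^{m\times d}\to\mathbb R$ is *$K$-quasiconvex* if $\int_DG(F+\nabla\phi)\ge G(F)$ for all $F$ and all $\phi\in V_K$.

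The argument has three steps.

**Step 1: Pruning.** Up to a translation, every FE function is close to a $K$-nested one. Hence $K$-quasiconvex functions below $W$ give approximate lower bounds for $QW$.

**Step 2: Averaging over levels.** The mean of $W_L,\dots,W_{2L-1}$ is $K$-quasiconvex up to a small additive defect.

**Step 3: Removing the defect.** An additive defect would accumulate over the unboundedly many levels of a nested function. Superposing random translates of a test function shows that, after smoothing, the defect is proportional to $\|\nabla\phi\|^2$. A small quadratic term then absorbs it.

## 5 Theoretical analysis

We begin with the pruning estimate. Its constant does not depend on the resolution of the given function.

**Theorem 5.1.** *There is $C=C(d)$ with the following property. For all $J,K\ge1$ and $u\in V_J$, there are $y\in\mathcal N_J$ and a $K$-nested function $\tilde u$ such that*

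$$\|\nabla u(\cdot+y)-\nabla\tilde u\|\le CK^{-1/2}\|\nabla u\|.$$

Together with Steps 2 and 3, it gives the main result.

**Theorem 5.2.** *There is $C=C(d,m,M)$ such that, for all $W\in\mathcal W(M)$, all $F$ and all $L\ge1$,*

$$0\le W_L(F)-QW(F)\le CL^{-1/6}\langle F\rangle^2.$$

**Remark 5.3.** The rate $\log(1/h)^{-1/6}$ holds on any shape-regular simplicial mesh of $D$ with small width $h$. Interpolate the minimiser for $W_L(F)$ on that mesh. Its gradient is bounded by $C2^{dL/2}\langle F\rangle$, and interpolation changes it only on a set of volume at most $Ch2^L$. The energy therefore changes by at most $Ch2^{(d+1)L}\langle F\rangle^2$. Now take $2^{(d+2)L}\approx1/h$.

No algebraic rate is possible, and neither is the rate known for a fixed Tartar square.

**Theorem 5.4.** *There are absolute constants $c,M>0$ such that:*

1. *For every $L\ge1$ there is a set $Z$ of four diagonal $2\times2$ matrices for which $W=\operatorname{dist}^2(\cdot,Z)$ lies in $\mathcal W(M)$ and $W_L(0)-QW(0)\ge cL^{-4}$.*
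2. *There is a single $W\in\mathcal W(M)$ on $\mathbb R^{3\times2}$ with $\sup_{|F|\le1}(W_L-QW)(F)\ge cL^{-4}$ for all $L\ge1$.*

In the worst case, accuracy $\varepsilon$ thus requires between $\exp(c\varepsilon^{-1/4})$ and $\exp(C\varepsilon^{-6})$ cells. The upper bound provides a stopping rule for both problems of Section 2.

**Corollary 5.5.** *Fix $d,m,M$. There is an algorithm that takes $F$, $\varepsilon\in(0,1)$ and a procedure evaluating $W\in\mathcal W(M)$ to any precision, and returns $QW(F)$ with error at most $\varepsilon\langle F\rangle^2$. It uses at most $\exp\exp(C\varepsilon^{-6})$ evaluations.*

**Corollary 5.6.** *There is $C$, depending only on $d$, $k$ and the phases, such that the Hausdorff distance satisfies*

$$\operatorname{dist}_H(\mathcal G,\mathcal G_L)\le CL^{-1/12}\qquad\text{for all }L\ge1.$$

*If the phases have computable entries, then $\mathcal G$ can be computed to any prescribed Hausdorff accuracy.*

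## 6 Conclusion

A multigrid hierarchy can be pruned to a tree of identical cell problems at a small loss. This bounds the resolution of nearly optimal microstructures and makes quasiconvex envelopes and G-closures computable.

The results have limits. The exponents $1/6$ and $4$ do not match, and we prove no lower bound for G-closures. Only quadratic growth is treated. The algorithms rely on exhaustive search and are not practical. They give approximations and do not decide whether a function is exactly quasiconvex.

## Appendix A. Proofs of the results in Section 5

### A.1 Notation and basic properties

Integrals are over $D$ unless indicated. Constants $C,c>0$ depend only on $d,m,M$, and in Section A.5 on $d$, $k$ and the phases. The function $\langle\cdot\rangle$ is convex and 1-Lipschitz.

By (2) and (3),

$$-M\langle F\rangle^2\le QW(F)\le W_\ell(F)\le W(F)\le C\langle F\rangle^2.$$

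By (3), every minimiser $u$ for $W_\ell(F)$ therefore satisfies

$$\|\nabla u\|\le C\langle F\rangle. \tag{7}$$

Testing $W_\ell(A)$ with a minimiser for $W_\ell(B)$, and conversely, shows that every $W_\ell$ satisfies (2) with $C$ in place of $M$.

### A.2 The individual building blocks

**Proof of Theorem 5.1.** Choose $y\in\mathcal N_J$ and $j_0\in\{1,\dots,K\}$ independently and uniformly, and set $j_i=j_0+iK$. Let $u^y=u(\cdot+y)$. Its corrections $u^y_\ell$ vanish for $\ell>J$.

For $\ell>j_0$, let $j(\ell)$ be the largest $j_i<\ell$. Let $r_\ell\in V_\ell$ agree with $u_\ell^y$ at the nodes on $\Sigma_{j(\ell)}$ and vanish at all other nodes. For $\ell\le j_0$, put $r_\ell=0$. Define

$$b_0=R_{j_0}u^y,\qquad b_i=\sum_{j_{i-1}<\ell\le j_i}(u_\ell^y-r_\ell).$$

Each $b_i$ with $i\ge1$ vanishes on $\Sigma_{j_{i-1}}$, since this set is a union of faces of every finer mesh. Thus $\tilde u=\sum_ib_i$ is $K$-nested, and $u^y-\tilde u=\sum_\ell r_\ell$.

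Fix $j<\ell$, and let $t$ be uniform in $\mathcal N_{\ell-1}$. The set $\Sigma_j$ consists of $d(d+1)/2$ families of hyperplanes. For each $z$, the point $z-t$ lies on a given family with probability at most $2^{-(\ell-1-j)}$. For $\ell\le J$, the shifts $y+t$ and $y$ have the same law, so (5) gives

$$\mathbb E_y\sum_{z\in\mathcal N_\ell\cap\Sigma_j}|u_\ell^y(z)|^2=\mathbb E_y\sum_{z\in\mathcal N_\ell}|u_\ell^y(z)|^2\,\mathbb P_t(z-t\in\Sigma_j)\le C2^{-(\ell-1-j)}\,\mathbb E_y\sum_{z\in\mathcal N_\ell}|u_\ell^y(z)|^2.$$

For fixed $\ell$, different values of $j_0<\ell$ give different nonnegative integers $\ell-1-j(\ell)$. Moreover, $\|v\|^2$ is uniformly equivalent to $2^{-d\ell}\sum_z|v(z)|^2$ on $V_\ell$. Averaging over $j_0$ therefore yields

$$\mathbb E\|r_\ell\|^2\le CK^{-1}\,\mathbb E\|u^y_\ell\|^2.$$

By both parts of Lemma 3.1,

$$\mathbb E\Big\|\nabla\sum_\ell r_\ell\Big\|^2\le\frac CK\,\mathbb E\sum_\ell4^\ell\|u_\ell^y\|^2\le\frac CK\|\nabla u\|^2.$$

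Some choice of $(y,j_0)$ satisfies this bound. ∎

**Lemma A.1 (Nested functions).** *If $G$ is $K$-quasiconvex and $\tilde u$ is $K$-nested, then $\int G(F+\nabla\tilde u)\ge G(F)$.*

*Proof.* The claim holds for $b_0\in V_K$. On $T\in\mathcal T_{j_{i-1}}$, the matrix $F+\nabla(b_0+\dots+b_{i-1})$ is a constant $F_T$. After translation and rescaling, $b_i1_T$ is an element of $V_K^0$ supported in one simplex of $\mathcal T_0$. Definition 4.2 gives

$$\int_T\big(G(F_T+\nabla b_i)-G(F_T)\big)\ge0.$$

Hence adding $b_i$ does not decrease the integral. ∎

The next lemma places one microstructure inside another.

**Lemma A.2 (Stacking).** *Let $s=d+4$. For $\ell\ge0$, $K\ge1$ and $\phi\in V_K$,*

$$W_{\ell+sK}(F)\le\int W_\ell(F+\nabla\phi)+C2^{-K}\big(\langle F\rangle^2+\|\nabla\phi\|^2\big).$$

*Proof.* Put $N=2^K$ and $P=N^{d+2}$, and normalise $\phi(0)=0$. Then

$$\|\phi\|_\infty+\|\nabla\phi\|_\infty\le CN^{d/2}\|\nabla\phi\|.$$

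The function $P^{-1}\phi(P\,\cdot)\in V_{(d+3)K}$ has the same gradient distribution as $\phi$. Set its nodal values on $\partial D$ to zero and call the result $\psi$. This changes the function on a layer of volume at most $2dN^{-d-3}$, where both gradients are bounded by $CN^{1+d/2}\|\nabla\phi\|$. Therefore $\|\nabla\psi\|\le C\|\nabla\phi\|$ and

$$\int W_\ell(F+\nabla\psi)\le\int W_\ell(F+\nabla\phi)+CN^{-1}\big(\langle F\rangle^2+\|\nabla\phi\|^2\big).$$

Divide $D$ into cubes of side $2^{-sK}$. On each cube contained in one simplex of $\mathcal T_{(d+3)K}$, add to $\psi$ a rescaled minimiser for $W_\ell(F+\nabla\psi)$. The result lies in $V^0_{\ell+sK}$. The remaining cubes cover at most a fraction $C/N$ of each simplex. On them we use $W-W_\ell\le C\langle\cdot\rangle^2$. ∎

We now carry out Step 3.

**Lemma A.3 (Removing the defect).** *Let $w$ satisfy (2) with $C$ in place of $M$, and let $0<\rho\le1$. Suppose that*

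$$\int w(F+\nabla\phi)\ge w(F)-\rho^5\big(\langle F\rangle^2+\|\nabla\phi\|^2\big)\qquad\text{for all }F\text{ and all }\phi\in V_K. \tag{8}$$

*Then there is a $K$-quasiconvex $G$ with $|G-w|\le C\rho\langle\cdot\rangle^2$. The constant does not depend on $K$.*

*Proof.* **(i) Smoothing.** For $r>0$, let $w_r$ be the standard mollification of $w$ at radius $r$. Put

$$[g]_i=\sup_B\frac{|D^ig(B)|}{\langle B\rangle+r}.$$

From (2),

$$|w_r(B)-w(B)|\le C_1r(\langle B\rangle+r),\qquad [w_r]_i\le Cr^{1-i}\quad(1\le i\le4). \tag{9}$$

Averaging (8) against the mollifier gives, for all $\psi\in V_K$,

$$\int w_r(F+\nabla\psi)\ge w_r(F)-\rho^5\big((\langle F\rangle+r)^2+\|\nabla\psi\|^2\big). \tag{10}$$

**(ii) Difference operators.** Fix $\phi\in V_K$ with $v=\|\nabla\phi\|^2>0$. For each type $\pi$, let $\xi_\pi$ be the value of $\nabla\phi$ on a uniformly chosen simplex of $\mathcal T_K$ of that type. Each column of $\xi_\pi$ is a difference quotient along a uniformly translated grid edge. Periodicity therefore gives $\mathbb E\xi_\pi=0$. The average of $\mathbb E|\xi_\pi|^2$ over $\pi$ equals $v$, so each of these numbers is at most $d!\,v$.

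Define $P_\pi g(B)=\mathbb Eg(B+\xi_\pi)$ and $\Delta_\pi=P_\pi-I$. For every matrix $\xi$,

$$|g(B+\xi)-g(B)-Dg(B)\xi|\le4|\xi|^2(\langle B\rangle+r)\big([g]_2+r^{-1}[g]_1\big).$$

For $|\xi|\le r$, this is Taylor's formula. For $|\xi|>r$, it follows because the left side is at most $2[g]_1|\xi|(\langle B\rangle+r+|\xi|)$.

Since $\Delta_\pi$ commutes with derivatives, we obtain

$$[\Delta_\pi g]_i\le Cv\big([g]_{i+2}+r^{-1}[g]_{i+1}\big).$$

Applying this twice and using (9) gives

$$|\Delta_\pi^2w_r(B)|\le Cv^2r^{-3}(\langle B\rangle+r). \tag{11}$$

**(iii) Superposition.** Let $y_1,\dots,y_n$ be independent and uniform in $\mathcal N_K$, and set $\psi=\sum_i\phi(\cdot+y_i)$. This function still belongs to $V_K$. Inside a simplex of type $\pi$, its gradient is a sum of $n$ independent copies of $\xi_\pi$. Hence

$$\mathbb E\|\nabla\psi\|^2=nv,\qquad \mathbb E\int w_r(F+\nabla\psi)=\frac1{d!}\sum_\pi P_\pi^nw_r(F).$$

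We use the identity

$$P_\pi^n=I+n\Delta_\pi+\sum_{i=0}^{n-2}(n-1-i)P_\pi^i\Delta_\pi^2.$$

Take expectations in (10), bound the last sum by (11), and divide by $nv$. This gives

$$\frac1v\Big(\int w_r(F+\nabla\phi)-w_r(F)\Big)\ge-\rho^5\Big(\frac{(\langle F\rangle+r)^2}{nv}+1\Big)-C\frac{(n-1)v}{r^3}\Big(\langle F\rangle+r+\sqrt{(n-1)v}\Big).$$

Assume $\frac12\rho\langle F\rangle\le r\le2\rho\langle F\rangle$, and choose $n=\lceil\rho^4\langle F\rangle^2/v\rceil$. Then $(n-1)v\le\rho^4\langle F\rangle^2\le nv$, and we conclude that

$$\int w_r(F+\nabla\phi)\ge w_r(F)-C\rho\|\nabla\phi\|^2. \tag{12}$$

This also holds trivially when $\nabla\phi=0$.

**(iv) Selecting the radius.** Set $\beta=17C_1$ and

$$H(A)=\sup_{R>0}\Big(w_{\rho R}(A)-\beta\rho\,(R-\langle A\rangle)^2\Big).$$

By (9), the bracket is at least $w(A)-2C_1\rho\langle A\rangle^2$ at $R=\langle A\rangle$. For $R\notin[\langle A\rangle/2,2\langle A\rangle]$, it is at most

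$$w(A)+(2C_1-\beta/4)\,\rho\max(R,\langle A\rangle)^2,$$

which is smaller. So the supremum is attained in that interval, and $|H-w|\le6C_1\rho\langle\cdot\rangle^2$.

Let $R$ be optimal at $F$, and use this same $R$ to bound $H(F+\nabla\phi)$ from below. The function

$$|A|^2-(R-\langle A\rangle)^2=2R\langle A\rangle-R^2-1$$

is convex in $A$. By Jensen's inequality and (12),

$$\int H(F+\nabla\phi)\ge H(F)-C_2\rho\|\nabla\phi\|^2.$$

Thus $G=H+C_2\rho\langle\cdot\rangle^2$ has the required properties. ∎

### A.3 Assembling the upper bound

**Proof of Theorem 5.2.** Put

$$e_L=\sup_F\frac{W_L(F)-QW(F)}{\langle F\rangle^2}\le C,\qquad w=\frac1L\sum_{\ell=L}^{2L-1}W_\ell.$$

Then $W_{2L}\le w\le W$, and $w$ satisfies (2) with constant $C$.

In the sum $\sum_{\ell=L}^{2L-1}(W_\ell-W_{\ell+sK})$, each nonnegative increment $W_i-W_{i+1}$ with $i\ge L$ occurs at most $sK$ times. The sum is therefore at most $sK(W_L-QW)$. Averaging Lemma A.2 over $\ell$ shows that (8) holds with

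$$\rho^5=\frac{sKe_L}L+C2^{-K}.$$

Suppose $\rho\le1$, and take $G$ from Lemma A.3. Let $u$ be a minimiser for $W_J(F)$, and let $\tilde u$ be given by Theorem 5.1. By (7), $\|\nabla u\|+\|\nabla\tilde u\|\le C\langle F\rangle$. Lemma A.1 and (2) yield

$$\begin{aligned}
W_{2L}(F)&\le G(F)+C\rho\langle F\rangle^2\\
&\le\int G(F+\nabla\tilde u)+C\rho\langle F\rangle^2\\
&\le\int W(F+\nabla\tilde u)+C\rho\langle F\rangle^2\\
&\le W_J(F)+C(\rho+K^{-1/2})\langle F\rangle^2.
\end{aligned}$$

Letting $J\to\infty$ gives $e_{2L}\le C(\rho+K^{-1/2})$. If $\rho>1$, this follows from $e_{2L}\le C$.

Choose $K=\lceil L^{1/3}\rceil$ and write $a_L=L^{1/6}e_L$. Since $2^{-K/5}\le CK^{-1/2}$, the last bound becomes

$$a_{2L}\le C\big(1+a_L^{1/5}\big).$$

As $a_1\le C$, the numbers $a_L$ are bounded along the powers of two. Monotonicity of $e_L$ covers all other $L$. ∎

**Proof of Corollary 5.5.** Take $L=\lceil C\varepsilon^{-6}\rceil$, so that the error in Theorem 5.2 is at most $\frac12\varepsilon\langle F\rangle^2$. Equip $V_L^0$ with the norm $\|\nabla\cdot\|$. By (2) and (7), $W_L(F)$ is the minimum of a $C\langle F\rangle$-Lipschitz function on a ball of radius $C\langle F\rangle$. The dimension is at most $m2^{dL}$. Searching a net of $(C/\varepsilon)^{m2^{dL}}$ points, with $d!\,2^{dL}$ evaluations of $W$ at each, determines this minimum to within $\frac12\varepsilon\langle F\rangle^2$. ∎

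### A.4 The lower bound

**Proof of Theorem 5.4.** Identify diagonal matrices with points of $\mathbb R^2$. For $\gamma\in[0,1]$, let

$$Z_\gamma=\{(1,\gamma),\,(-\gamma,1),\,(-1,-\gamma),\,(\gamma,-1)\}.$$

Take $\gamma=1/(16L)$ and $W=\operatorname{dist}^2(\cdot,Z_\gamma)\in\mathcal W(3)$.

**(i) The envelope vanishes at the origin.** The function $QW$ is nonnegative, vanishes on $Z_\gamma$, and is rank-one convex (Dacorogna, 2008). It is thus separately convex on $\mathbb R^2$.

Each corner $(\pm\gamma,\pm\gamma)$ lies in the interior of an axis-parallel segment joining another corner to a well. The largest value of $QW$ at the corners is therefore at most $\frac{1-\gamma}{1+\gamma}$ times itself, so it is zero. Separate convexity gives $QW(0)=0$.

**(ii) Reduction to a martingale.** Let $u=(u^1,u^2)\in V_L^0$, $h=2^{-L}$ and $\eta^2=\int W(\nabla u)$. Let $D_1,D_2$ be the forward difference quotients of step $h$. On the grid square with lower left corner $z$, put

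$$a=D_1u^1(z),\qquad b=D_2u^2(z+he_1).$$

These are the diagonal entries of $\nabla u$ on the lower triangle of the square. They have mean zero, and

$$\|\operatorname{dist}((a,b),Z_\gamma)\|^2\le2\eta^2,\qquad \|D_2u^1\|^2\le2\eta^2,\qquad\|D_1u^2\|^2\le2\eta^2.$$

Here grid functions are regarded as constant on squares.

Let $\bar a_t(z)$ be the mean of $a$ on the square with lower left corner $z$ and dyadic side $t\ge h$. By telescoping, $\bar a_t(\cdot+te_2)-\bar a_t$ is a difference of two averages of translates of $D_2u^1$. Its mean square over $z\in\mathcal N_L$ is thus at most $8\eta^2$.

Expand $a$ in the tensor Haar system, shifted by a uniform element of $\mathcal N_L$. Let $\tilde a$ retain the Haar functions that change sign only in $x_1$. Each discarded coefficient is a fixed combination of two differences of the kind just estimated. Summing over the $L$ levels gives $\mathbb E\|a-\tilde a\|^2\le CL\eta^2$. Define $\tilde b$ in the same way, retaining the functions that change sign only in $x_2$. For some shift,

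$$\delta^2:=\|\operatorname{dist}((\tilde a,\tilde b),Z_\gamma)\|^2\le CL\eta^2. \tag{13}$$

Let $(a_j,b_j)$ be the partial sums, running from $(a_0,b_0)=0$ to $(a_L,b_L)=(\tilde a,\tilde b)$. On each dyadic square of level $j$, the increments of $a_j$ and $b_j$ are independent and have mean zero. Hence every separately convex $\Psi$ satisfies

$$\int\Psi(a_{j+1},b_j)\le\int\Psi(\tilde a,\tilde b). \tag{14}$$

**(iii) The martingale spreads slowly.** Take the separately convex function

$$\Psi(a,b)=(a-2\gamma)_+(\tfrac\gamma2-b)_++(-a-2\gamma)_+(\tfrac\gamma2+b)_+.$$

Let $r$ be the distance from $(a,b)$ to $Z_\gamma$. Comparison with the nearest well bounds each summand by $(2+r)(r-\gamma/2)_+$. Therefore $\Psi\le10r^2/\gamma$.

Put $\sigma(b)=-1$ for $b\le0$ and $\sigma(b)=1$ otherwise. From $|a|=-a+2a_+=a+2(-a)_+$ we get

$$|a|\le\sigma(b)\,a+4\gamma+4\gamma^{-1}\Psi(a,b).$$

Apply this to $(a_{j+1},b_j)$. Since $\int\sigma(b_j)a_{j+1}=\int\sigma(b_j)a_j$, (14) gives

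$$\int|a_{j+1}|\le\int|a_j|+4\gamma+40\delta^2\gamma^{-2}.$$

The set $Z_\gamma$ is invariant under rotation by a right angle, so the same estimate holds for $b_j$. Every well has $|a|+|b|\ge1$. Summing over $j$ yields

$$1-\sqrt2\,\delta\le\int(|\tilde a|+|\tilde b|)\le\tfrac12+CL^3\delta^2.$$

Hence $\delta^2\ge cL^{-3}$, and (13) gives $\eta^2\ge cL^{-4}$. This proves part 1.

**(iv) A single energy.** For $A\in\mathbb R^{2\times2}$ and a third row $B\in\mathbb R^{1\times2}$, set

$$W(A,B)=\operatorname{dist}^2\big(A,Z_{\min(|B|,1)}\big)+|B|^2.$$

This belongs to $\mathcal W(M)$ for an absolute $M$. Let $F=(0,B_0)$ with $|B_0|=\gamma$. By (i), $QW(F)\le\gamma^2$. Also,

$$\operatorname{dist}(A,Z_\gamma)\le\operatorname{dist}\big(A,Z_{\min(|B|,1)}\big)+|B-B_0|.$$

For $(u,u^3)\in V_L^0$ we have $\int|B_0+\nabla u^3|^2=\gamma^2+\|\nabla u^3\|^2$. Its energy is therefore at least

$$\gamma^2+\tfrac12\int\operatorname{dist}^2(\nabla u,Z_\gamma)\ge\gamma^2+cL^{-4}.$$

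This proves part 2. ∎

### A.5 G-closures

**Proof of Corollary 5.6.**

**(i) Fluxes and their potentials.** Let $\mathsf s$ be a periodic field with divergence-free rows and mean $\bar{\mathsf s}$. The dual variational principle states that

$$\int\mathsf s\cdot\kappa_\chi^{-1}\mathsf s\ge\bar{\mathsf s}\cdot\kappa^*(\chi)^{-1}\bar{\mathsf s}, \tag{15}$$

with equality for the flux of a minimiser in (4). To see this, integrate $\mathsf s\cdot\kappa_\chi^{-1}\mathsf s\ge2\,\mathsf s\cdot\mathsf e-\mathsf e\cdot\kappa_\chi\mathsf e$, where $\mathsf e$ is the minimising field in (4) with mean $\kappa^*(\chi)^{-1}\bar{\mathsf s}$.

For a periodic skew-symmetric matrix field $\sigma$, put

$$(\operatorname{div}\sigma)_a=\sum_b\partial_b\sigma_{ab},\qquad(\mathrm d\sigma)_{abc}=\partial_a\sigma_{bc}+\partial_b\sigma_{ca}+\partial_c\sigma_{ab}\quad(a<b<c).$$

The field $\operatorname{div}\sigma$ is divergence-free. By Fourier series,

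$$\|\operatorname{div}\sigma\|^2+\|\mathrm d\sigma\|^2=\sum_{a<b}\|\nabla\sigma_{ab}\|^2. \tag{16}$$

Conversely, every periodic divergence-free $g\in L^2$ of mean zero equals $\operatorname{div}\sigma$ for some $\sigma\in H^1$ with $\mathrm d\sigma=0$. Indeed, solve $\Delta p=g$ and take $\sigma_{ab}=\partial_bp_a-\partial_ap_b$.

**(ii) An energy that detects the target.** Fix a design $\chi$ with data $(\theta,\kappa^*)$ and an orthonormal basis $(\xi_\alpha)$ of $\mathbb R^{k\times d}$. Let $u$ collect, for each $\alpha$, an $\mathbb R^k$-valued function $w_\alpha$ and the entries above the diagonal of $k$ skew fields $\sigma_\alpha$, one for each row. Set

$$\mathsf e_\alpha=\xi_\alpha+\nabla w_\alpha,\qquad\mathsf s_\alpha=\kappa^*\xi_\alpha+\operatorname{div}\sigma_\alpha,$$

and define the quadratic polynomials

$$f_i(\nabla u)=\sum_\alpha\Big(\mathsf e_\alpha\cdot\kappa_i\mathsf e_\alpha+\mathsf s_\alpha\cdot\kappa_i^{-1}\mathsf s_\alpha+|\mathrm d\sigma_\alpha|^2\Big)-2\operatorname{tr}\kappa^*.$$

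Let $\chi'$ be any design, with effective tensor $\kappa'$. For every periodic $u$, (4) and (15) give

$$\int f_{\chi'}(\nabla u)\ge\operatorname{tr}\kappa'+\operatorname{tr}(\kappa^*\kappa'^{-1}\kappa^*)-2\operatorname{tr}\kappa^*=\big|\kappa'^{-1/2}(\kappa'-\kappa^*)\big|^2. \tag{17}$$

For $\chi'=\chi$, step (i) provides a periodic $u^*$ for which the left side is zero.

For $\lambda\in\mathbb R^q$ with $|\lambda|\le1$, put

$$W^\lambda=\min_i(f_i+\lambda_i)-\lambda\cdot\theta.$$

These functions lie in one class $\mathcal W(M)$, with $M$ independent of $\chi$ and $\lambda$. Condition (2) holds because the $f_i$ are quadratic with bounded coefficients, and (3) follows from (16).

Periodic test functions also bound the envelope from above. This follows from Lemma A.2 with $\ell=0$ and $K\to\infty$, together with density. Hence $QW^\lambda(0)\le\int W^\lambda(\nabla u^*)\le0$. Theorem 5.2 gives

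$$W_L^\lambda(0)\le CL^{-1/6}. \tag{18}$$

**(iii) Matching the volume fractions.** For a design $\chi'$ on $\mathcal T_L$, let

$$E(\chi')=\min_{u\in V_L^0}\int f_{\chi'}(\nabla u)\in[0,C].$$

Let $S\subset\mathbb R^{1+q}$ be the finite set of pairs $(E(\chi'),\theta(\chi')-\theta)$. By the minimax theorem and (18),

$$\min_{(E,t)\in\operatorname{conv}S}(E+|t|)=\max_{|\lambda|\le1}\,\min_{(E,t)\in S}(E+\lambda\cdot t)=\max_{|\lambda|\le1}W_L^\lambda(0)\le CL^{-1/6}.$$

By Carathéodory's theorem, a minimiser is a convex combination of at most $q+2$ points of $S$. Round the weights to multiples of $2^{-dL}$ that sum to one. Fill the $2^{dL}$ cubes of side $2^{-L}$ with rescaled copies of the corresponding designs and minimisers, in these proportions.

The result is a design $\chi''$ on $\mathcal T_{2L}$ and a function $u''\in V^0_{2L}$ with

$$\int f_{\chi''}(\nabla u'')+|\theta(\chi'')-\theta|\le CL^{-1/6}+C2^{-dL}\le CL^{-1/6}.$$

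By (17),

$$|\theta(\chi'')-\theta|\le CL^{-1/6},\qquad|\kappa^*(\chi'')-\kappa^*|\le CL^{-1/12}.$$

The sets $\mathcal G_L$ increase with $L$ and lie in the bounded set $\mathcal G$, so the Hausdorff estimate follows for all $L$.

**(iv) Computation.** Choose $L$ from this estimate and enumerate the designs on $\mathcal T_L$. For each one, FE approximations of (4) bound its effective tensor from above. FE approximations of (15), with $\mathsf s=\bar{\mathsf s}+\operatorname{div}\sigma$, bound it from below. Both converge by density and (i), so we refine until the gap is below the tolerance. ∎
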